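# Asymptotic Normality of the Ramp AUC Estimator: A Simpler Proof Using Rank Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ramp AUC (RAUC) method of Fong, Yin and Huang combines biomarkers by minimizing a penalized, piecewise linear approximation of the empirical AUC loss. Their main theorem states that, under a monotone single-index model, the estimated linear combination is asymptotically normal. The existing proof rests on the maximal inequality for degenerate U-processes. In this paper, we give a proof that needs neither U-process theory nor chaining. We write the loss as a rank sum, which is linear in the outcomes, and treat the width of the ramp as one more coefficient. Hoeffding's inequality and the Vapnik–Chervonenkis inequality for half-spaces then suffice. We use the identifiability and smoothness assumptions of the original paper, reading its density condition, as its proof does, as a condition on the conditional density of the index. No moment condition is added, and the penalty parameter need only be bounded in probability.

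**Keywords:** asymptotic normality; AUC; biomarker combination; ramp loss; rank sum; single-index model

## 1. Introduction

When no single biomarker separates cases from controls well, investigators often combine several into one score, chosen to make the area under the ROC curve (AUC) large. Fong, Yin and Huang [1] proposed to replace the step function in the empirical AUC by a ramp and to add a ridge penalty. Inference for the resulting linear combination relies on their Theorem 2, which gives its limiting normal distribution.

Earlier proofs for estimators of this kind fall into two groups. The first group deals with unsmoothed rank criteria. Han [2] proved consistency. Sherman [3] proved asymptotic normality by splitting the criterion into its mean, an empirical process and a degenerate U-process. The hard step is to show that the last part is uniformly $o_p(1/n)$, which requires entropy bounds and chaining for U-processes [4, 5]. Later work on ranking risks [6], increasing dimension [7] and biomarker risk curves [8] uses the same decomposition. The second group deals with smoothed criteria, and either adapts Sherman's argument [1, 9] or starts from his expansion [10]. RAUC has the further complication that the data choose the amount of smoothing. In [1], the amount that minimizes the expected criterion is used in place of the random one.

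In this paper, we split the criterion in a different way. Given the markers, the RAUC loss is a linear function of the independent outcomes, with smoothed ranks as coefficients. Because the ramp is piecewise linear, these coefficient vectors lie in polynomially many subspaces of fixed dimension, so one union bound controls the noise. What remains is a sum of nonnegative terms, whose expansion comes from the area of a triangle.

The ingredients have precedents. The rank-sum identity is that of Mann and Whitney [11], and rank-sum criteria for index models were studied by Cavanagh and Sherman [12] using U-processes. The formula for the excess ranking risk appears in [6]. Smoothing is viewed as a random perturbation in [10, 13]. Union bounds over subspaces are standard in model selection [14], and bounding reversed pairs by rank displacements goes back to Diaconis and Graham [15]. Our contribution is to combine these ideas into a proof that bypasses U-process theory.

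In Section 2, we state the assumptions and theorems. In Section 3, we derive the decomposition. Section 4 contains concluding remarks. Appendix A proves the theorems, and Appendix B proves one lemma about population quantities.

## 2. The Estimator and Its Asymptotic Properties

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $Z=(Y,X)\in\{0,1\}\times\mathbb R^d$, where
$$\Pr(Y=1\mid X)=G(\eta_0),\qquad \eta_0=\alpha+X^\top\beta_0 .$$
Here $G$ is nondecreasing and nonconstant, and $\beta_{0,1}\ne0$. Let $W$ consist of the last $d-1$ components of $X$. Put $\theta(\beta)=(\beta_2,\dots,\beta_d)^\top/\beta_1$ and $\theta_0=\theta(\beta_0)$. A prime on a random variable refers to an independent copy of $Z$.

Let $U$ be uniform on $(-1/2,1/2)$ and independent of everything else. The ramp function is $h(y)=\Pr(y+U<0)$. For a possibly random $\lambda_n\ge0$, let $\hat\beta$ minimize
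$$L_n(\beta)+\frac{\lambda_n}{2n^2}\|\beta\|^2,\qquad L_n(\beta)=\frac1{n^2}\sum_{i,j}Y_i(1-Y_j)\,h\{\beta^\top(X_i-X_j)\}. \tag{1}$$
The minimum may be taken over $\mathbb R^d$ or over $\{\beta:\theta(\beta)\in\Theta\}$. The RAUC estimator is $\hat\theta=\theta(\hat\beta)$.

Write $g_0(\cdot)$ for the density of $\eta_0$ and $g_0(\cdot\mid w)$ for its density given $W=w$. Define
$$V=\mathbb E\big[\beta_{0,1}^2\operatorname{Var}(W\mid\eta_0)\{Y-G(\eta_0)\}^2g_0(\eta_0)^2\big],\qquad
\Delta=-\mathbb E\big[\beta_{0,1}^2\operatorname{Var}(W\mid\eta_0)G'(\eta_0)g_0(\eta_0)\big],$$
and, for $z=(y,x)$ and $s>0$,
$$\tau_s(z,\theta)=\mathbb E\big[y(1-Y)\,h\{(1,\theta^\top)(x-X)/s\}+(1-y)Y\,h\{(1,\theta^\top)(X-x)/s\}\big].$$
The assumptions are those listed in Appendix A of [1].

**(A1)** The set $\Theta$ is compact and contains $\theta_0$ in its interior.

**(A2)** No hyperplane contains the support of $X$. Given $W$, the first marker has an everywhere positive density.

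**(A3)** (i) $G$ is differentiable, $V$ and $\Delta$ exist, and $\Delta$ is negative definite. (ii) The partial derivative $\partial g_0(t\mid w)/\partial t$ exists and is bounded. For every $z$, every $\theta$ in a fixed neighborhood of $\theta_0$, and every $s$ in some sequence tending to $0$: (iii) the Hessian $\nabla_2\tau_s(z,\theta)$ in $\theta$ exists; (iv) $\|\nabla_2\tau_s(z,\theta)-\nabla_2\tau_s(z,\theta_0)\|\le M(z)\|\theta-\theta_0\|$, where $\mathbb EM(Z)<\infty$.

The wording of [1] needs interpretation in four places.

- In (A2), its "linear subspace" must include affine ones, since otherwise $\theta_0$ is not identified.
- In (A3)(ii), it refers to the "partial derivative of $g_0$", and it uses $g_0$ for both densities. We take the conditional density, whose smoothness is what the proof of its Lemma 1 uses.
- In (A3)(iv), it prints $|\theta|$ but uses $|\theta-\theta_0|$.
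- Its Theorem 2 mentions an assumption (A4) that is never stated. We need no fourth assumption.

**Theorem 1 (Consistency).** *If (A1) and (A2) hold and $\lambda_n=o_p(n^2)$, then $\hat\theta\xrightarrow{p}\theta_0$ and $\hat\beta_1/\beta_{0,1}\xrightarrow{p}+\infty$.*

**Theorem 2 (Asymptotic Normality).** *If (A1)–(A3) hold and $\lambda_n=O_p(1)$, then*
$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Delta^{-1}V\Delta^{-1}).$$

Theorem 2 of [1] is the case $\lambda_n=o_p(1)$.

## 3. The Ramp AUC Loss as a Rank Sum

### 3.1. An Exact Decomposition

Replacing $(X,\beta)$ by $(-X,-\beta)$ preserves the assumptions and conclusions, so we take $\beta_{0,1}>0$. Let $T=X^\top\beta_0/\beta_{0,1}$, and describe a point $x$ by its coordinates $(t,w)$. Let $g(t)$ and $g(t\mid w)$ be the marginal and conditional densities of $T$. Put $p(t)=G(\alpha+\beta_{0,1}t)$, and abbreviate $p(T),p(T'),p(T_i)$ to $p,p',p_i$. Let $\varepsilon_i=Y_i-p_i$.

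We represent a vector $\beta$ with $\beta_1>0$ by
$$\gamma=(u,s),\qquad u=\theta(\beta)-\theta_0,\qquad s=1/\beta_1 .$$
Then $h\{\beta^\top(x-x')\}=\Pr_U(\ell_\gamma<0)$, where
$$\ell_\gamma=t-t'+u^\top(w-w')+sU .$$
Thus the ramp width $s$ acts as the coefficient of a pure noise marker $U$, and its true value is $0$. For any $\gamma\in\mathbb R^d$, define
$$k_\gamma(x,x')=\Pr\nolimits_U(t<t',\ \ell_\gamma>0)-\Pr\nolimits_U(t>t',\ \ell_\gamma<0).$$
This kernel is antisymmetric, and $|k_\gamma|$ is the probability that $\gamma$ reverses the true order of the pair. The sample and population changes in the normalized rank of $x$ are
$$\hat r_\gamma(x)=\frac1n\sum_jk_\gamma(x,X_j),\qquad r_\gamma(x)=\mathbb Ek_\gamma(x,X).$$

For $t\ne t'$ we have $h\{\beta^\top(x-x')\}=I(t<t')-k_\gamma(x,x')$. Antisymmetry gives $\sum_{i,j}Y_iY_jk_\gamma(X_i,X_j)=0$. Hence, almost surely, $L_n(\beta)=L_n^0-n^{-1}\sum_iY_i\hat r_\gamma(X_i)$, where $L_n^0$ does not depend on $\beta$. Substituting $Y_i=p_i+\varepsilon_i$ and pairing $(i,j)$ with $(j,i)$ gives
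$$L_n(\beta)=L_n^0+A_n(\gamma)-B_n(\gamma), \tag{2}$$
where
$$A_n(\gamma)=\frac1{n^2}\sum_{i,j}(p_i-p_j)_+|k_\gamma(X_i,X_j)|,\qquad B_n(\gamma)=\frac1n\sum_i\varepsilon_i\hat r_\gamma(X_i).$$
We call $A_n$ the signal and $B_n$ the noise.

### 3.2. Expansion of the Two Terms

Put
$$a(X)=g(T)\{W-\mathbb E(W\mid T)\},\qquad S_n=\frac1n\sum_i\varepsilon_ia(X_i).$$
Since $g(T)=\beta_{0,1}g_0(\eta_0)$, the summands of $S_n$ have mean zero and covariance $V$. A differentiable monotone function is the integral of its derivative, so
$$H:=-\Delta=\int\operatorname{Var}(W\mid T=v)\,g(v)^2\,dp(v).$$
Define the positive definite quadratic form
$$Q(\gamma)=\tfrac12u^\top Hu+cs^2,\qquad c=\tfrac1{48}\int g(v)^2\,dp(v).$$

Assume (A2) and (A3). Let $\gamma=\gamma_n$ be any random sequence with $s>0$ and $\gamma=o_p(1)$, and put $\rho=\|\gamma\|+n^{-1/2}$. In Appendix A we show that
$$B_n(\gamma)=u^\top S_n+o_p(\rho^2), \tag{3}$$
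$$A_n(\gamma)\ge Q(\gamma)+o_p(\rho^2),\quad\text{with equality if }\gamma=O_p(n^{-1/2}). \tag{4}$$
Theorem 2 follows by completing the square.

A union bound is enough for (3) because we first subtract the linear approximation $u^\top a$ from the rank changes. The residual is smaller by a power of $n$ when $\gamma$ is of order $n^{-1/2}$, and this absorbs the logarithm lost in the union bound.

## 4. Concluding Remarks

The proof in [1] imports Han's consistency theorem, three theorems of Sherman, an entropy lemma of Nolan and Pollard, and a smoothing argument of Ma and Huang. The proof here uses none of these. Its one uniform tool, the Vapnik–Chervonenkis inequality, concerns ordinary sample proportions and is itself proved by symmetrization and a union bound. The random ramp width needs no separate analysis, since it is one coordinate of $\gamma$. The matrix $\Delta$ is obtained without computing a second derivative.

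Like the theorems in [1], ours concern the global minimizer for linear combinations of a fixed number of markers. They do not cover nonlinear kernels or local solutions returned by an optimization algorithm.

## Appendix A: Proofs of Theorems 1 and 2

Let $P$ be the law of $Z$ and $P_n$ the empirical measure. We use three classical facts.

- **Hoeffding's inequality** [16]. For independent random signs $\sigma_i$ and a unit vector $e$, $\Pr(|\sum_i\sigma_ie_i|>y)\le2e^{-y^2/2}$.
- **Counting** [17]. Half-spaces of $\mathbb R^j$ pick out at most $(m+1)^{j+1}$ subsets of any $m$ points.
- **The Vapnik–Chervonenkis inequality** ([17]; [18, Section 3]). If a class of sets picks out at most $\Pi$ subsets of any $2n$ points, then
$$\Pr\{PD-P_nD>y\sqrt{PD}\text{ for some }D\text{ in the class}\}\le4\Pi e^{-ny^2/4}.$$
The same holds with $P$ and $P_n$ exchanged.

Let $\kappa_n=C_d(\log n/n)^{1/2}$ with $C_d$ a large constant. By the last two facts, with probability tending to one, every intersection $D$ of at most $2d$ half-spaces of $\mathbb R^{d+1}$ satisfies $|\sqrt{P_nD}-\sqrt{PD}|\le\kappa_n$, and hence
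$$|P_nD-PD|\le2\kappa_n\sqrt{PD}+\kappa_n^2. \tag{5}$$
For a set $D$ of pairs, we apply (5) to its sections $D_z$ and $D^{z'}$ through the identity
$$P_n^2D-P^2D=\int(P_n-P)(D_z)\,dP_n(z)+\int(P_n-P)(D^{z'})\,dP(z'). \tag{6}$$

### Proof of Theorem 1

Let $L(\beta)=\mathbb E[Y(1-Y')h\{\beta^\top(X-X')\}]$. Apply (5) and (6) to $\{y=1,\ y'=0,\ \beta^\top(x-x')+U<0\}$ and average over $U$. This gives $\sup_\beta|L_n(\beta)-L(\beta)|=o_p(1)$.

Write $\beta^\top x=\beta_1t+b^\top w$. Since $h(y)+h(-y)=1$, we have $L(\beta)=\text{constant}+\mathcal E(\beta_1,b,1)$, where
$$\mathcal E(\beta_1,b,\sigma)=\mathbb E\big[(p-p')_+I\{\beta_1(T-T')+b^\top(W-W')+\sigma U<0\}\big].$$
The function $\mathcal E$ is nonnegative, invariant under positive scaling, and lower semicontinuous by Fatou's lemma.

We claim that its only zero on the unit sphere is $(1,0,0)$. As $p$ is monotone and nonconstant, there is a $v$ such that $p(t)>p(t')$ whenever $t>v>t'$. Suppose $\mathcal E=0$. By (A2), for almost every $(W,W',U)$,
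$$\beta_1(t-t')+b^\top(W-W')+\sigma U\ge0\quad\text{for all }t>v>t'.$$
Letting $t,t'\to v$ shows that the symmetric variable $b^\top(W-W')+\sigma U$ is nonnegative, so it vanishes almost surely. Hence $\sigma=0$, then $b=0$ by (A2), and finally $\beta_1=1$.

Now compare $\hat\beta$ in (1) with $m\beta_0$ for fixed $m>0$. This gives
$$\mathcal E(\hat\beta_1,\hat b,1)\le\mathcal E(m\beta_{0,1},0,1)+o_p(1).$$
The first term on the right tends to $0$ as $m\to\infty$, so the left side is $o_p(1)$. By compactness and lower semicontinuity, the direction of $(\hat\beta_1,\hat b,1)$ converges in probability to $(1,0,0)$. Thus $\Pr(\hat\beta_1>0)\to1$ and $\hat\gamma=(\hat b,1)/\hat\beta_1=o_p(1)$. ∎

### Population bounds

From now on assume (A2) and (A3). The densities $g(\cdot\mid w)$ are uniformly Lipschitz. Since they integrate to one, they are also uniformly bounded. Put $\omega=p(1-p)$, so that $\mathbb E(|Y-p|\mid X)=2\omega$.

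Let $J_\delta$ be the sum of $|k_\gamma|$ over the $2d$ points $\gamma$ on the coordinate axes with $\|\gamma\|=\sqrt d\,\delta$. Their convex hull contains the ball of radius $\delta$. If the affine function $\gamma\mapsto(t-t')\ell_\gamma$ is negative somewhere in this hull, it is negative at a vertex. Therefore
$$|k_\gamma|\le J_\delta\quad\text{whenever }\|\gamma\|\le\delta. \tag{7}$$

The following lemma is proved in Appendix B. Inside expectations, kernels are evaluated at $(X,X')$.

**Lemma 1.** *Under (A2) and (A3), there are a constant $C$ and nonnegative functions $N$ and $K$, with $\mathbb E\{\omega N(X)^3\}<\infty$ and $\mathbb EK(W)<\infty$, such that:*

*(a) almost surely on $\{\omega>0\}$, $|r_\gamma(X)-u^\top a(X)|\le\{N(X)\|u\|\}^{3/2}+Cs^2$ for all $\gamma$;*

*(b) $\mathbb E(\omega J_\delta)=O(\delta)$ as $\delta\to0$;*

*(c) $\mathbb E(|p-p'|J_\delta\mid W)\le K(W)\delta^2$.*

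### The noise: proof of (3)

Put $f_i=\hat r_\gamma(X_i)-u^\top a(X_i)$ and $\|f\|_n^2=n^{-1}\sum_i|\varepsilon_i|f_i^2$. We first show that, uniformly over all $\gamma$ with $s>0$,
$$|B_n(\gamma)-u^\top S_n|=\Big|\frac1n\sum_i\varepsilon_if_i\Big|\le O_p(\kappa_n)\,\|f\|_n. \tag{8}$$

Condition on the markers. The set $\{(i,j):\beta^\top(X_i-X_j)>1/2\}$ takes at most $(n^2+1)^{d+1}$ values, and it determines which affine piece of $h$ applies to each pair. For each value, $f$ is an affine function of $(\beta,u)$. So all the vectors $f$ lie in at most $(n^2+1)^{d+1}$ subspaces of $\mathbb R^n$, each of dimension at most $2d$.

Draw new outcomes $Y_i^*$ independently at the same markers, and let $\chi_i=|Y_i-Y_i^*|$. Given $\chi$, the nonzero differences $Y_i-Y_i^*$ are independent random signs. Multiply each subspace coordinatewise by $\chi$ and choose an orthonormal basis of the result. Let $\Lambda$ be the maximum of $|\sum_i(Y_i-Y_i^*)e_i|$ over all these basis vectors $e$. Hoeffding's inequality and a union bound give $\mathbb E\Lambda^2=O(\log n)$. Expanding $(\chi_if_i)_i$ in its basis gives
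$$\Big|\sum_i(Y_i-Y_i^*)f_i\Big|\le\sqrt{2d}\,\Lambda\Big(\sum_i\chi_if_i^2\Big)^{1/2}.$$
Take the expectation $\mathbb E^*$ over $Y^*$ and use the Cauchy–Schwarz inequality. Since $\mathbb E^*(Y_i-Y_i^*)=\varepsilon_i$, $\mathbb E^*\chi_i=|\varepsilon_i|$ and $\mathbb E^*\Lambda^2=O_p(\log n)$, we obtain (8).

It remains to bound $\|f\|_n$. For fixed $x$ and $U$, each of the two events defining $k_\gamma(x,\cdot)$ is an intersection of two half-spaces. By (5) and Jensen's inequality,
$$\|\hat r_\gamma-r_\gamma\|_n\le4\kappa_nq_\gamma^{1/2}+2\kappa_n^2,\qquad q_\gamma=\frac1n\sum_i|\varepsilon_i|\,P|k_\gamma(X_i,\cdot)|\le1 .$$
Lemma 1(a) and Markov's inequality give $\|r_\gamma-u^\top a\|_n\le O_p(1)\|u\|^{3/2}+Cs^2$. The right side of (8) is therefore
$$O_p\big(\kappa_n^2q_\gamma^{1/2}+\kappa_n^3+\kappa_n\rho^{3/2}+\kappa_n\rho^2\big).$$
The last three terms are $o(\rho^2)$ because $\rho\ge n^{-1/2}$. So is the first when $\|\gamma\|>n^{-1/4}$. Uniformly over $\|\gamma\|\le n^{-1/4}$, we have $q_\gamma=O_p(n^{-1/4})$ by (7), Lemma 1(b) and Markov's inequality. The first term is then $o_p(1/n)$. ∎

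### The signal: proof of (4)

Fix $R$, and let $I_R$ be the indicator that $\|w\|_\infty\le R$ and $\|w'\|_\infty\le R$. Let $A_n^R\le A_n$ be the part of $A_n$ that comes from such pairs. Since $\{p(t)-p(t')\}_+=\int I(t'<v<t)\,dp(v)$,
$$A_n^R(\gamma)=\mathbb E_U\int P_n^2D\;dp(v),\qquad D=\{t'<v<t,\ \ell_\gamma<0,\ I_R=1\}.$$
The bounds below are uniform in $v$, $U$ and $\gamma$, with constants depending on $R$.

Both members of a pair in $D$ lie in a slab $|t-v|\le C_R\rho$. This slab has $P$-measure $O(\rho)$ and, by (5), $P_n$-measure $O_p(\rho)$. Each section of $D$ is an intersection of at most $2d$ half-spaces and lies in the slab. Thus (5) and (6) give
$$P_n^2D-P^2D=O_p(\rho\cdot\kappa_n\rho^{1/2})=o_p(\rho^2).$$

Let $\zeta=(W-W',U)$, and fix $(W,W',U)$ with $I_R=1$. In the $(t,t')$ plane, $D$ is a right triangle with vertex $(v,v)$ and legs of length $(\gamma^\top\zeta)_-$. The conditional density on it is $g(v\mid W)g(v\mid W')+O(\|\gamma\|)$. Multiply by the area, and use the symmetry $(W,W',U)\mapsto(W',W,-U)$, which changes the sign of $\zeta$. We get
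$$A_n^R(\gamma)=Q_R(\gamma)+o_p(\rho^2),\qquad Q_R(\gamma)=\frac14\int\mathbb E\big[I_R(\gamma^\top\zeta)^2g(v\mid W)g(v\mid W')\big]\,dp(v).$$
As $R\to\infty$, monotone convergence and Bayes' formula give
$$Q_R(\gamma)\uparrow\frac14\int\Big\{2u^\top\operatorname{Var}(W\mid T=v)u+\frac{s^2}{12}\Big\}g(v)^2\,dp(v)=Q(\gamma).$$
These are quadratic forms, so the convergence is uniform on the unit sphere. Since $A_n\ge A_n^R$ for every $R$, the inequality in (4) follows.

For any fixed $m$, (7) and Lemma 1(c) give
$$\mathbb E\sup_{\|\gamma\|\le m/\sqrt n}n\{A_n(\gamma)-A_n^R(\gamma)\}\le m^2\,\mathbb E\big[K(W)I(\|W\|_\infty>R)\big].$$
The right side does not depend on $n$ and tends to $0$ as $R\to\infty$. Markov's inequality now gives equality in (4) when $\gamma=O_p(n^{-1/2})$. ∎

### Proof of Theorem 2

By Theorem 1, $\hat\beta_1>0$ with probability tending to one, and $\hat\gamma=(\hat u,\hat s)=o_p(1)$. By the central limit theorem, $\sqrt nS_n\xrightarrow{d}N(0,V)$.

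First compare $\hat\gamma$ with $(0,n^{-1/2})$, where the penalty in (1) is $O_p(1/n)$. The penalty at $\hat\gamma$ is nonnegative, so (2)–(4) give
$$Q(\hat\gamma)\le\hat u^\top S_n+o_p(\|\hat\gamma\|^2)+O_p(1/n).$$
Since $Q$ is positive definite, $\hat\gamma=O_p(n^{-1/2})$.

Next let $\tilde u=H^{-1}S_n$, and let $\tilde\beta$ be the positive multiple of $(1,\theta_0+\tilde u)$ with $\|\tilde\beta\|=\|\hat\beta\|$. By (A1), it is admissible with probability tending to one. It has the same penalty as $\hat\beta$, and its ramp width is $\tilde s=\hat s\{1+o_p(1)\}$. By (2)–(4),
$$0\ge L_n(\hat\beta)-L_n(\tilde\beta)=\tfrac12(\hat u-\tilde u)^\top H(\hat u-\tilde u)+o_p(1/n).$$
Hence
$$\sqrt n(\hat\theta-\theta_0)=H^{-1}\sqrt nS_n+o_p(1)\xrightarrow{d}N(0,\Delta^{-1}V\Delta^{-1}).\qquad∎$$

## Appendix B: Proof of Lemma 1

We write $k_u$ and $r_u$ for $k_{(u,0)}$ and $r_{(u,0)}$. Let $F_u$ be the distribution function of $T+u^\top W$. Its density $y\mapsto\mathbb Eg(y-u^\top W\mid W)$ is Lipschitz uniformly in $u$, and tends to $g(y)$ as $u\to0$ by bounded convergence. We have
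$$r_\gamma(x)=\mathbb E_UF_u(t+u^\top w+sU)-F_0(t),\qquad\text{so}\qquad|r_\gamma-r_u|\le Cs^2, \tag{9}$$
because $\mathbb EU=0$.

**A Taylor bound.** Let $\mu=\mu(z)=C_0\{1+M(z)\}^{1/3}$ with $C_0$ a large constant. For $s$ in the sequence of (A3), put $\phi_s(e)=\tau_s(z,\theta_0)-\tau_s(z,\theta_0+e/\mu)$. By (A3)(iii) and (iv), on the unit ball $\phi_s$ is within $\|e\|^3$ of its quadratic Taylor polynomial. Since $|\phi_s|\le1$, this polynomial is bounded by $2$ there, and so are its odd and even parts. Thus $b_s=\nabla\phi_s(0)$ satisfies $\|b_s\|\le2$, and
$$|\phi_s(e)-b_s^\top e|\le3\min(\|e\|,\|e\|^2)\quad\text{for all }e.$$
For $\|e\|>1$, this uses only $|\phi_s|\le1$ and $\|b_s\|\le2$.

As $s\to0$, the difference $\tau_s(z,\theta_0)-\tau_s(z,\theta_0+u)$ tends to
$$\psi_z(u)=\mathbb E\{(y-p')k_u(x,X')\}.$$
Passing to a subsequence along which $b_s$ converges, we obtain $b(z)=\nabla\psi_z(0)$ with
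$$\|b(z)\|\le2\mu,\qquad|\psi_z(u)-b(z)^\top u|\le3\min(\mu\|u\|,\mu^2\|u\|^2). \tag{10}$$

Note that $r_u(x)=\psi_{(1,x)}(u)-\psi_{(0,x)}(u)$. Put $a^*(x)=b(1,x)-b(0,x)$ and $N(x)=5\{\mu(0,x)+\mu(1,x)\}$. Then (10) gives
$$\|a^*\|\le N,\qquad|r_u|\le N\|u\|,\qquad|r_u-u^\top a^*|\le(N\|u\|)^{3/2}. \tag{11}$$
Also $\mathbb E(\omega N^3)<\infty$, because $\omega\le\Pr(Y=y\mid X)$ for both values of $y$.

**Proof of (c).** Each term of $J_\delta$ has $s=0$ or $u=0$. For $s=0$, we have
$$\mathbb E(|p-p'||k_u|\mid X)=-\mathbb E\{\psi_Z(u)\mid X\}.$$
This function of $u$ is minimized at $0$, so its gradient there vanishes. By (10),
$$\mathbb E(|p-p'||k_u|\mid X)\le3\|u\|^2\,\mathbb E(\mu^2\mid X), \tag{12}$$
and $\mathbb E\mu^2<\infty$. For $u=0$, we have $|k_{(0,s)}|\le I(|t-t'|\le|s|)$. Monotonicity gives $\int|p(t+y)-p(t)|\,dt\le|y|$, and the conditional densities are bounded. Hence $\mathbb E(|p-p'||k_{(0,s)}|\mid W)\le Cs^2$. Summing the terms proves (c).

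**Proof of (b).** The terms with $u=0$ have expectation $O(\delta)$ because $g$ is bounded. For the others, let $\xi=F_0(T)$, which is uniform on $(0,1)$. By (9), $\xi+r_u(X)=F_u(T+u^\top W)$. So $k_u(X,X')\ne0$ implies
$$|\xi-\xi'|\le2\max\{|r_u(X)|,|r_u(X')|\}.$$
Also $|\omega-\omega'|\le|p-p'|$, so $\omega\le\min(\omega,\omega')+|p-p'|$. For $j=0,1$, symmetry, (11) and (12) now give, as $u\to0$,
$$\begin{aligned}
\mathbb E\big(\omega|\xi-\xi'|^j|k_u|\big)&\le\mathbb E\big(|p-p'||k_u|\big)+2\,\mathbb E\big[\omega|\xi-\xi'|^jI\{|\xi-\xi'|\le2|r_u(X)|\}\big]\\
&\le O(\|u\|^2)+8\,\mathbb E\big\{\omega|r_u(X)|^{j+1}\big\}=O(\|u\|^{j+1}).
\end{aligned} \tag{13}$$
The case $j=0$ proves (b).

**Proof of (a).** By (9) and (11), it suffices to show that $a^*=a$ almost surely on $\{\omega>0\}$. By (9),
$$r_u(x)=F_u(t)-F_0(t)+g(t)u^\top w+o(\|u\|),$$
so $a^*(x)-g(t)w$ depends only on $t$. It therefore suffices to show that $\mathbb E(\omega a^*\mid T)=0$.

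For an integer $m\ge0$, let $\varphi=\omega\xi^m$. Then $|\varphi-\varphi'|\le|p-p'|+m\omega|\xi-\xi'|$. Antisymmetry, (12), and (13) with $j=1$ give
$$\mathbb E\{\varphi\,r_u(X)\}=\tfrac12\mathbb E\{(\varphi-\varphi')k_u\}=O(\|u\|^2).$$
By (11), the left side is $u^\top\mathbb E(\varphi a^*)+O(\|u\|^{3/2})$. Hence $\mathbb E(\omega a^*\xi^m)=0$ for every $m$. Polynomials are dense in $C[0,1]$, so $\mathbb E(\omega a^*\mid\xi)=0$. By (A2), $F_0$ is strictly increasing, so conditioning on $\xi$ is the same as conditioning on $T$. ∎
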